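\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mom}[1]{\langle #1\rangle_\beta}
\begin{document}

\begin{center}
{\Large Moment Annealing: asymptotically independent sampling of\\[1mm]
analytic posteriors at polylogarithmic cost in fixed dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Informative data concentrate a posterior distribution near a set that may be disconnected, curved or singular. We show that, for analytic models with a fixed number $d$ of bounded parameters, sampling has polylogarithmic cost whatever this set looks like. Let the posterior be proportional to $e^{-V}$ on $[0,1]^d$, where $V$ extends holomorphically to a fixed complex neighborhood and is bounded there by $n$. Typically $n$ is proportional to the amount of data. From $O(\log^d(n/\eps))$ evaluations of $V$ we construct a global proposal density that is everywhere within a factor $e^{\pm\eps}$ of the posterior. Drawing from it takes $O(\log^{Cd}(n/\eps))$ further bit operations in expectation, with $C$ an absolute constant, and the same bound holds for computing the evidence. The independent Metropolis--Hastings chain is then uniformly ergodic with rate $\eps$, and a rejection step gives exactly independent samples. Any algorithm needs $\Omega(\log^d n/\log\log n)$ evaluations in the worst case. The scheme anneals finitely many moments in place of a population of samples, and its numerical stability is derived from Hodge theory.
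\end{abstract}

\section{Three approaches to concentrated posteriors}

Bayesian updating asks for samples from a posterior distribution and for its normalizing constant, the evidence. We write them as
\[
\pi_V(\theta)=\frac{e^{-V(\theta)}}{Z_V},\qquad Z_V=\int_\Theta e^{-V(\theta)}d\theta,\qquad \Theta=[0,1]^d,
\]
where the \textit{potential} $V$ is minus the logarithm of prior times likelihood. Fix $r\in(0,1]$. For $n\ge2$, let $\mathcal A_r(n)$ be the class of real functions on $\Theta$ that extend holomorphically to
\[
\{z\in\C^d:\ \mathrm{dist}(z_i,[0,1])<r \text{ for all } i\}
\]
and satisfy $|V|\le n$ there. If $V$ is a sum of uniformly analytic terms, one for each observation, then $n$ is proportional to the number of observations. It can also be an inverse temperature or an inverse noise variance.

A large $n$ makes the problem hard even when $d$ is small. The posterior then occupies a thin neighborhood of the best-fitting parameters. In unidentifiable structural models these form extended manifolds \cite{BeckAu}, and in neural networks and mixtures they form singular varieties \cite{Watanabe}. We recall three ways of dealing with this.

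\textit{Gaussian approximation}: When $V$ has one nondegenerate minimum, importance sampling from the Laplace approximation remains efficient as $n\to\infty$ \cite{SSW}. The assumption fails for the models just mentioned.

\textit{Annealing}: A population of samples can be moved from the prior to the posterior through tempered distributions \cite{Neal,BeckAu,Ching}. In the Asymptotically Independent Markov Sampling (AIMS) scheme of Beck and Zuev \cite{BZ}, each level supplies a global proposal $\hat\pi$ for an independent Metropolis--Hastings chain at the next. They prove convergence at rate $1-1/M$ when $\pi_V\le M\hat\pi$. Their aim, a chain with nearly independent states, is met if $M$ is close to one, and this raises the question of what such a proposal must cost. With Gaussian kernels, a single curved valley already requires a power of $n$ samples (Section~\ref{valley}).

The guarantees that we know for annealing are also polynomial in the inverse temperature or smoothness, and they need structure. Examples are two nondegenerate wells \cite{HIS}, or a mixture decomposition with a warm start in each mode \cite{LS}. Under smoothness and moment bounds alone, the number of queries is a power of the smoothness constant with exponent proportional to $d$ \cite{HeZhang}.

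\textit{Surrogates}: An analytic potential can be replaced by a polynomial of degree $O(\log n)$; see, for instance, \cite{MarzoukXiu}. This saves likelihood evaluations, but the surrogate posterior is as concentrated as the original and still has to be sampled. Holzm\"uller and Bach \cite{HB} study the resulting gap between evaluation counts and running times for finitely smooth potentials.

In this paper we close that gap for the class $\mathcal A_r(n)$, up to a constant factor in the exponent. For fixed $d$ and $r$, and with no assumption on the modes or on identifiability, we prove the following.
\begin{enumerate}
\item A proposal with $M\le e^\eps$ can be built from $O(\log^d(n/\eps))$ evaluations of $V$. It can be sampled, and the evidence can be computed, in $O(\log^{Cd}(n/\eps))$ expected bit operations, where $C$ is absolute (Theorem~\ref{main}).
\item If $V=nH$ for a fixed polynomial $H$ with rational coefficients, the exponent of the logarithm is an absolute constant (Theorem~\ref{polypot}).
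\item Even one sample with total variation error $1/2$ requires $\Omega(\log^dn/\log\log n)$ evaluations in the worst case (Theorem~\ref{lower}).
\end{enumerate}
The complexity of sampling analytic posteriors is therefore $(\log n)^{\Theta(d)}$. We know of no earlier polylogarithmic bound on the running time for this class.

The scheme, which we call \textit{Moment Annealing}, computes an integral by following a differential equation from an easy case. That idea is not new. In statistics it is the holonomic gradient method \cite{HGM,HT}. Sert\"oz \cite{Sertoz} computes periods of hypersurfaces by deforming the same sum of powers that we use, and Lauder \cite{Lauder} obtained singly exponential complexity for a $p$-adic counterpart. The differential equations have singly exponential size \cite{BLS}. A fixed equation can be solved to high precision quickly \cite{vdH}, which has been used to compute the volume of a fixed semialgebraic set \cite{LMS}.

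Our equation changes with $n$, and its coefficients can be enormous, so we need a uniform bound on the loss of precision. This bound, Theorem~\ref{stability}, is the main new step. It rests on the curvature estimate of Griffiths and Schmid \cite{GS}.

\begin{remark}
Evaluations of $V$ and bit operations are counted separately. A rational or Gaussian rational number has \textit{size} at most $b$ if it is written with integers of at most $b$ bits. A polynomial has size at most $b$ if its coefficients do. Constants in exponents such as $O(1)$ and $O(d)$ are absolute.
\end{remark}

Section~\ref{scheme} describes the scheme. Section~\ref{proofs} proves its stability, cost and ergodic properties, and the lower bound. Section~\ref{examples} gives two examples, and Section~\ref{end} concludes.

\section{Moment Annealing}\label{scheme}

The basic task is to compute, within $2^{-p}$, the integral
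\begin{equation}\label{I}
I=\int_\Theta \frac{P(\theta)}{Q(\theta)}\,d\theta .
\end{equation}
Here $P$ and $Q$ have rational coefficients and degree at most $q\ge2$ in each variable, and $Q\ge1$ on $\Theta$. Evidences and samples will be obtained from integrals of this kind.

We first remove the boundary of $\Theta$. Put $m=2d+1$, let $x=(x_0,\dots,x_m)$, and define
\[
w_0=x_0^2+x_m^2,\qquad w_i=x_0^2+x_{2i-1}^2+x_{2i}^2,\qquad \theta_i=x_0^2/w_i\qquad(1\le i\le d).
\]
With $W=w_1\cdots w_d$, set
\begin{equation}\label{GA}
G=w_0W^{q+2}Q(\theta),\qquad A_*=x_0^{2d}W^qP(\theta).
\end{equation}
These are forms, that is, homogeneous polynomials in $x$. Their degrees $k=2d(q+2)+2$ and $k-m-1$ are even, and $G\ge0$ on $\R^{m+1}$.

On the hyperplane $x=(1,u)$, $u\in\R^m$, the function $1/(\pi^{d+1}w_0W^2)$ is a probability density under which $\theta$ is uniform on $\Theta$. Hence
\begin{equation}\label{chart}
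I=\frac1{\pi^{d+1}}\int_{\R^m}\frac{A_*(1,u)}{G(1,u)}\,du .
\end{equation}
Throughout, we put
\[
K=(3k)^{m+1}=(dq)^{O(d)} .
\]
This bounds the number of monomials in $x$ of degree at most $(m+1)(k-1)$.

\subsection{Moment Annealing at level $j$}\label{level}

We treat $G$ as an energy and $e^{-F_0}$ as a prior, where $F_0=x_0^k+\dots+x_m^k$. The tempered moments are
\[
\mom{A}=\int_{\R^{m+1}}A(x)e^{-F_\beta(x)}dx,\qquad F_\beta=F_0+\beta G .
\]
Since $G$ is at most a constant times $F_0$, they are holomorphic in a neighborhood of $\{\mathrm{Re}\,\beta\ge0\}$. For all polynomials $A$ and $g$,
\begin{equation}\label{rel}
\frac{d}{d\beta}\mom{A}=-\mom{GA},\qquad \mom{g\,\partial_iF_\beta}=\mom{\partial_ig}.
\end{equation}
The first identity is importance reweighting in infinitesimal form, and it raises the degree. The second is integration by parts, and it lowers the degree again. Together they give a closed system, by the following version of the Griffiths--Dwork reduction.

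Let $\mathcal P_\ell$ be the space of complex forms of degree $\ell k-m-1$, and let $\mathcal P=\mathcal P_1\oplus\dots\oplus\mathcal P_{m+1}$. Call a monomial \textit{reduced} if all its exponents are at most $k-2$. Let $\mathcal B$ be the set of exponents of the reduced monomials in $\mathcal P$, and let $\Pi$ be the coordinate projection onto their span. Every monomial of $\mathcal P_1$ is reduced, and no monomial of $\mathcal P_{m+1}$ is.

Define linear maps $\mathsf M,\mathsf D$ on $\mathcal P$ that vanish on reduced monomials. Write any other monomial as $x^\alpha=g\,x_i^{k-1}$, with $i$ as small as possible, and put
\[
\mathsf Mx^\alpha=\frac{g\,\partial_iG}{k},\qquad \mathsf Dx^\alpha=\frac{\partial_ig}{k}.
\]
The map $T_\beta=\mathrm{Id}+\beta\mathsf M$ is a Macaulay matrix, as in \cite{Canny}. It preserves each $\mathcal P_\ell$, fixes the reduced monomials, and sends $g\,x_i^{k-1}$ to $g\,\partial_iF_\beta/k$. Let
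\[
\Delta(\beta)=\det T_\beta,\qquad \Sigma=\{\beta\in\C:\Delta(\beta)=0\}.
\]
Since $\Delta(0)=1$, the set $\Sigma$ has at most $K$ points.

By (\ref{rel}), $\mom{T_\beta A}=\mom{\Pi A}+\mom{\mathsf DA}$. The map $\mathsf D$ sends $\mathcal P_\ell$ to $\mathcal P_{\ell-1}$ and vanishes on $\mathcal P_1$. Iterating, we get for $\beta\notin\Sigma$ and $A\in\mathcal P$
\begin{equation}\label{reduce}
\mom{A}=\mom{R_\beta A},\qquad R_\beta=\sum_{s=0}^m\Pi T_\beta^{-1}(\mathsf DT_\beta^{-1})^s .
\end{equation}
If $\alpha\in\mathcal B$, then $Gx^\alpha\in\mathcal P$. So the vector $y(\beta)=(\mom{x^\alpha})_{\alpha\in\mathcal B}$ satisfies
\begin{equation}\label{ode}
y'(\beta)=\mathsf C(\beta)\,y(\beta),
\end{equation}
where row $\alpha$ of $\mathsf C(\beta)$ lists the coefficients of $-R_\beta(Gx^\alpha)$. The matrix $\Delta^{m+1}\mathsf C$ is polynomial in $\beta$. The initial values are
\begin{equation}\label{init}
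y_\alpha(0)=\prod_{i=0}^m\frac2k\,\Gamma\Big(\frac{\alpha_i+1}k\Big)\ \text{ if all $\alpha_i$ are even},\qquad y_\alpha(0)=0\ \text{ otherwise}.
\end{equation}

On a disc around $\beta'$ that avoids $\Sigma$, let $\Phi(\beta,\beta')$ be the matrix solution of (\ref{ode}) that equals the identity at $\beta=\beta'$. To pass from level $j-1$ to level $j$, we multiply the current vector by a Taylor polynomial of $\Phi(\cdot,\beta_{j-1})$ evaluated at $\beta_j$.

\subsection{The full procedure}\label{full}

The schedule must keep away from $\Sigma$, so we anneal along a complex ray. The $K+1$ rays $\{(1+\ii a)s:s>0\}$, with $a\in\{0,1/K,\dots,1\}$, are separated by angles of at least $1/(2K)$. One of them therefore makes an angle of at least $1/(4K)$ with every point of $\Sigma$. From approximate roots of $\Delta$ we can select one for which all these angles are at least $1/(5K)$.

Let $\rho_0\le1$ be the largest power of two with $\rho_0\|\mathsf M\|<1$, in the Frobenius norm. Let $s_1<\dots<s_J$ run from $\rho_0/8$ to $2^t$, dividing each interval between consecutive powers of two into $36K$ equal parts. Put
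\begin{equation}\label{schedule}
\beta_0=0,\qquad \beta_j=(1+\ii a)s_j,\qquad \rho_j=\frac{s_j}{6K}\qquad(1\le j\le J).
\end{equation}
For each $j<J$, the disc $|\beta-\beta_j|<\rho_j$ avoids $\Sigma$, and $|\beta_{j+1}-\beta_j|\le\rho_j/4$.

\medskip\hrule\smallskip
\centerline{\textbf{The Moment Annealing procedure}}
\smallskip\hrule\smallskip
\noindent\texttt{Input:} $P$, $Q$, the final exponent $t$, and the Taylor order $R$.

\noindent\texttt{Algorithm:}

Form $G$ and $A_*$, and compute $\Delta$ and $\mathsf C$ exactly.

Select the ray and the schedule (\ref{schedule}).

Let $\hat y_0$ be a rational vector within $2^{-R}$ of (\ref{init}).

\textbf{for} $j=1,\dots,J$ \textbf{do}

\qquad Expand $\Phi(\cdot,\beta_{j-1})$ to order $R$ at $\beta_{j-1}$, and let $\hat\Phi_j$ be the value at $\beta_j$.

\qquad Set $\hat y_j=\hat\Phi_j\hat y_{j-1}$.

\textbf{end for}

\noindent\texttt{Output:} $\hat I=\dfrac{k\beta_J}{2\pi^{d+1}}\sum_\alpha a_\alpha\hat y_{J,\alpha}$, where $A_*=\sum_\alpha a_\alpha x^\alpha\in\mathcal P_1$.
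\smallskip\hrule\medskip

\subsection{The global proposal}\label{proposal}

Let $U$ be a polynomial potential. We will show that $\int e^{-U}$ over a dyadic box can be computed with small relative error from integrals (\ref{I}). The standard reduction from sampling to counting \cite{JVV} then defines a proposal.

Start with the box $\Theta$ and bisect it repeatedly, cycling through the coordinates. At each step, keep one half with probability approximately proportional to its computed integral. After a fixed number of steps, output a uniform point of the remaining box. All the integrals are computed deterministically, so the output has a fixed piecewise constant density $\hat\pi$. To draw from $\hat\pi$ or to evaluate it, one visits only the boxes along one branch and their siblings.

\section{Stability, cost and ergodic properties}\label{proofs}

In this section, $\poly$ denotes a quantity bounded by $(Kb)^{O(1)}$. The available bound on $\|\mathsf C\|$ is $2^{\poly}$, so Gronwall's inequality only shows that one level loses at most $2^{\poly}$ bits. We prove that it loses at most $\poly$ bits.

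\begin{theorem}\label{stability}
Let $G$ and $\beta'\in\mathbb Q(\ii)$ have size at most $b$, and let $2^{-b}\le\rho\le2^b$. If the disc $|\beta-\beta'|<\rho$ avoids $\Sigma$, then
\[
\|\Phi(\beta,\beta')\|\le2^{\poly}\qquad\text{for }|\beta-\beta'|\le\rho/2 .
\]
\end{theorem}

The idea is to find a $\beta$-dependent norm in which all solutions vary slowly, and to compare it with the Euclidean norm only at the two endpoints. We need four classical facts.

Let $F$ be a form of degree $k$ whose partial derivatives have no common zero in $\C^{m+1}\setminus\{0\}$, and let $\mathcal J$ be the ideal they generate. Then $X=\{F=0\}\subset\mathbb{CP}^m$ is smooth. Let $\mathcal H$ be the primitive part of $H^{m-1}(X,\C)$, with Hodge filtration $\mathcal F^\bullet$ and nondegenerate pairing $(v,v')=\int_Xv\wedge v'$. For $A\in\mathcal P_\ell$, put
\[
[A]=\mathrm{Res}\,\frac{(\ell-1)!\,A\,\Omega}{F^\ell}\in\mathcal H,\qquad
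\Omega=\sum_i(-1)^ix_i\,dx_0\wedge\dots\wedge\widehat{dx_i}\wedge\dots\wedge dx_m .
\]
Here $\mathrm{Res}$ is $1/(2\pi\ii)$ times integration along the circles of a small tube around $X$.

\begin{itemize}
\item[(H1)] (Griffiths \cite{Griffiths}; see \cite[Vol.~II, Ch.~6]{Voisin}.) For $1\le\ell\le m$, the map $A\mapsto[A]$ sends $\mathcal P_\ell$ into $\mathcal F^{m-\ell}$ and induces an isomorphism
\[
\mathcal P_\ell/(\mathcal J\cap\mathcal P_\ell)\cong\mathcal F^{m-\ell}/\mathcal F^{m-\ell+1}.
\]
Whenever $g\,\partial_iF\in\mathcal P_\ell$ with $\ell\ge2$, we have $[g\,\partial_iF]=[\partial_ig]$. In a smooth family $F_\beta$, the derivative of $[A]$ under the flat Gauss--Manin connection $\nabla$ is found by differentiating the rational form. For our family it equals $-[GA]$.

\item[(H2)] (Carlson and Griffiths \cite{CG}.) Let $A\in\mathcal P_\ell$ and $A'\in\mathcal P_{\ell'}$. If $\ell+\ell'\le m$, then $([A],[A'])=0$. If $\ell+\ell'=m+1$, then
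\[
([A],[A'])=\pm k(2\pi\ii)^{m-1}\lambda(AA'),
\]
with a sign depending only on $\ell$ and $m$. Here $\lambda$ is the Grothendieck residue. It is the unique linear functional on forms of degree $(m+1)(k-2)$ that vanishes on $\mathcal J$ and equals $(k-1)^{m+1}$ on the Hessian determinant of $F$.

\item[(H3)] (\cite[Vol.~I, Ch.~5--6]{Voisin}.) The Hodge norm $\|v\|_F$ of $v\in\mathcal H$ is the least $L^2$ norm of a smooth closed form representing $v$, for the Fubini--Study metric on $X$. In particular, $|(v,v')|\le\|v\|_F\|v'\|_F$.

\item[(H4)] (Griffiths and Schmid \cite{GS}; see \cite{Simpson,SS}.) For a smooth family over a disc with coordinate $z$,
\[
\nabla=D+\varphi\,dz+\varphi^*d\bar z,
\]
where $D$ preserves the Hodge norm and $\varphi$ maps $\mathcal H^{a,a'}$ to $\mathcal H^{a-1,a'+1}$. Wherever $\varphi\ne0$, the Hilbert--Schmidt norms satisfy
\[
\partial_z\partial_{\bar z}\log\|\varphi\|^2\ge\frac{\|\varphi\varphi^*-\varphi^*\varphi\|^2}{\|\varphi\|^2}.
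\]
\end{itemize}

The following consequence of (H4) is standard. We include the argument because its dependence on the rank matters here.

\begin{lemma}\label{growth}
In a smooth family over $|z|<1$ with $\dim\mathcal H\le K$, the Hodge norm of a flat section at any $|z|\le1/2$ is at most $e^{2m\sqrt K}$ times its norm at $0$.
\end{lemma}

\begin{proof}
Let $Y$ act on $\mathcal H^{a,a'}$ as multiplication by $a$. Then $Y\varphi-\varphi Y=-\varphi$, so
\[
\|\varphi\|^2=|\mathrm{tr}\,Y(\varphi\varphi^*-\varphi^*\varphi)|\le m\sqrt K\,\|\varphi\varphi^*-\varphi^*\varphi\| .
\]
By (H4), $\partial_z\partial_{\bar z}\log\|\varphi\|^2\ge\|\varphi\|^2/(m^2K)$ wherever $\varphi\neq0$. Ahlfors' lemma \cite{Ahlfors} turns this into
\[
\|\varphi\|^2\le\frac{2m^2K}{(1-|z|^2)^2}.
\]
Thus $\|\varphi\|\le2m\sqrt K$ for $|z|\le1/2$. A flat section satisfies $Dv=-(\varphi\,dz+\varphi^*d\bar z)v$, so the logarithm of its norm changes at rate at most $2\|\varphi\|$. Integrating along a radius gives the claim.
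\end{proof}

\begin{proof}[Proof of Theorem \ref{stability}]
\textit{Step 1: the solutions come from flat sections.} Let $\beta\notin\Sigma$ and $F=F_\beta$. The map $T_\beta$ is onto, and $\mathcal P_{m+1}$ has no reduced monomials, so $\mathcal P_{m+1}\subset\mathcal J$. In particular,
\begin{equation}\label{null}
x_i^{(m+1)(k-1)}=\sum_jg_{ij}\,\partial_jF_\beta\qquad(0\le i\le m),
\end{equation}
where the coefficients of the $g_{ij}$ are entries of $T_\beta^{-1}/k$. Hence $X$ is smooth.

Since $T_\beta$ is onto, the reduced monomials span each $\mathcal P_\ell/(\mathcal J\cap\mathcal P_\ell)$. The partial derivatives form a regular sequence, so this quotient has the same dimension as for $F_0$, where the reduced monomials are a basis. By (H1), the classes $e_\alpha=[x^\alpha]$, $\alpha\in\mathcal B$, are therefore a basis of $\mathcal H$.

By (H1), the classes obey the same two rules (\ref{rel}) as the moments. The derivation of (\ref{ode}) thus gives $\nabla_{\partial/\partial\beta}\,e_\alpha=\sum_{\alpha'}\mathsf C_{\alpha\alpha'}e_{\alpha'}$. For every flat section $v$ over the disc,
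\begin{equation}\label{flat}
y_\alpha(\beta)=(v,e_\alpha(\beta))
\end{equation}
solves (\ref{ode}). Every solution has this form, because the pairing is nondegenerate.

\textit{Step 2: $\|e_\alpha\|_{F_\beta}\le2^{\poly}$ when $|\beta-\beta'|\le\rho/2$.} Such a $\beta$ is at distance at least $\rho/2$ from $\Sigma$. Counting roots with multiplicity,
\[
|\Delta(\beta)|=\prod_{\sigma}\frac{|\sigma-\beta|}{|\sigma|}\ge\Big(\frac{\rho/2}{\rho/2+|\beta|}\Big)^K\ge2^{-\poly}.
\]
Cramer's rule gives $\|T_\beta^{-1}\|\le2^{\poly}$. Write $\partial F=(\partial_0F,\dots,\partial_mF)$. A unit vector has a coordinate of modulus at least $(m+1)^{-1/2}$. So (\ref{null}) provides a number $1\le\Lambda\le2^{\poly}$ such that $|\partial F|\ge1/\Lambda$ on the unit sphere. Enlarging $\Lambda$, we may assume that the first and second derivatives of $F$ have norm at most $\Lambda$ on the ball of radius $2$.

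For $F(x)=0$, $|x|=1$ and $|\zeta|=1$, define
\[
\tau(x,\zeta)=x+\eta\zeta\,\frac{\overline{\partial F(x)}}{|\partial F(x)|^2},\qquad 0<\eta\le\Lambda^{-3}.
\]
For $|c|=1$ we have $\tau(cx,c^k\zeta)=c\,\tau(x,\zeta)$, so $\tau$ maps a circle bundle over $X$ into $\mathbb{CP}^m$. Taylor's formula gives
\[
|F(\tau)-\eta\zeta|\le\eta^2\Lambda^3/2\le\eta/2 .
\]
These maps therefore avoid $X$ and are homotopic to each other in its complement. For small $\eta$ they parametrize a tube around $X$. So the residue can be computed with $\eta=\Lambda^{-3}$.

With this choice, $|\tau|\le2$, $|F(\tau)|\ge\Lambda^{-3}/2$, and the derivative of $\tau$ is bounded by an absolute constant. Pull back $(\ell-1)!\,x^\alpha\Omega/F^\ell$ by $\tau$, integrate over $\zeta$, and divide by $2\pi\ii$. The result is a smooth closed form that represents $e_\alpha$ and has pointwise norm at most $2^{\poly}$. By Wirtinger's theorem, $X$ has volume $k\pi^{m-1}/(m-1)!$. The claim now follows from (H3).

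\textit{Step 3: the reverse comparison at $\beta'$.} Let $S_{\alpha\alpha'}=(e_\alpha,e_{\alpha'})$ at $\beta'$. This matrix is invertible, and $\|S\|\le2^{\poly}$ by Step 2.

Group the basis by $\ell=1,\dots,m$. By (H2), the blocks with $\ell+\ell'\le m$ vanish. Those with $\ell+\ell'=m+1$ are square, because $\alpha_i\mapsto k-2-\alpha_i$ exchanges the two groups. Hence $|\det S|$ is the product of the moduli of their determinants, and
\[
|\det S|=\big(k(2\pi)^{m-1}\big)^{|\mathcal B|}\,|\delta|,
\]
where $\delta\ne0$ is a product of determinants with entries $\lambda(x^{\alpha+\alpha'})$.

The functional $\lambda$ is the unique solution of a linear system with at most $K$ unknowns and Gaussian rational coefficients of size $\poly$. By Cramer's rule its values have size $\poly$, and so does $\delta$. A nonzero number of that size has modulus at least $2^{-\poly}$. Therefore $\|S^{-1}\|\le2^{\poly}$.

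\textit{Step 4: conclusion.} Take any solution $y$ and its flat section $v$ from (\ref{flat}). At $\beta'$, write $v=\sum c_\alpha e_\alpha$, so that $y(\beta')=S^{\mathsf T}c$. Steps 2 and 3 give $\|v\|_{F_{\beta'}}\le2^{\poly}|y(\beta')|$. For $|\beta-\beta'|\le\rho/2$, Step 2, (H3) and Lemma~\ref{growth} give
\[
|y(\beta)|\le2^{\poly}\|v\|_{F_\beta}\le2^{\poly}e^{2m\sqrt K}\|v\|_{F_{\beta'}}\le2^{\poly}|y(\beta')| .\qedhere
\]
\end{proof}

We can now bound the cost of the procedure.

\begin{theorem}\label{rational}
Let $P,Q$ be as in (\ref{I}), of size at most $b$. With suitable $t$ and $R$, Moment Annealing computes $I$ within $2^{-p}$ in $(dq)^{O(d)}(b+p)^{O(1)}$ bit operations.
\end{theorem}

\begin{proof}
We may assume $p\le b$, so that the required cost is $\poly$.

\textit{Choice of $t$.} Substituting $x=x_0(1,u)$ and integrating over $x_0$ gives
\[
\mom{A_*}=\frac2k\int_{\R^m}\frac{A_*(1,u)}{F_\beta(1,u)}\,du .
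\]
With $u$ drawn from the density used in (\ref{chart}), this reads
\[
\frac{k\beta}{2\pi^{d+1}}\mom{A_*}=\mathbb E\Big[\frac PQ\cdot\frac{G}{G+F_0/\beta}\Big],\qquad\text{while}\qquad I=\mathbb E\Big[\frac PQ\Big].
\]
We have $G(1,u)\ge1$, and $\mathrm{Re}(1/\beta)>0$ on the ray. The second factor therefore differs from $1$ by at most $\min\{1,F_0/|\beta|\}$. Each coordinate of $u$ exceeds $h\ge1$ in modulus with probability at most $1/h$. So the two expectations differ by at most
\[
\max_\Theta|P|\,\Big(\frac mh+\frac{(m+1)h^k}{|\beta|}\Big).
\]
At $\beta=\beta_J$ this is below $2^{-p-2}$ for suitable $h=2^{\poly}$ and $t=\poly$. It follows that $J=\poly$, and that all $\beta_j$ and $\rho_j$ have size $\poly$.

\textit{Choice of $R$.} By Theorem~\ref{stability}, there is $B=\poly$, independent of $R$, such that $\|\Phi(\cdot,\beta_{j-1})\|\le2^B$ within distance $\rho_{j-1}/2$ of $\beta_{j-1}$. Each step has length at most $\rho_{j-1}/4$. Cauchy's estimate then gives
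\[
\|\hat\Phi_j-\Phi(\beta_j,\beta_{j-1})\|\le2^{B-R},\qquad\|\hat\Phi_j\|\le2^{B+1}.
\]
Telescoping the product,
\[
|\hat y_J-y(\beta_J)|\le(J+1)\,2^{(B+1)J-R}\,(1+|y(0)|).
\]
Both $|y(0)|$ and the coefficients in the output formula are at most $2^{\poly}$. Some $R=\poly$ therefore makes the resulting error less than $2^{-p-2}$. The output is rounded to the same accuracy.

\textit{Cost.} Exact linear algebra and interpolation give $\Delta$ and $\Delta^{m+1}\mathsf C$ in $\poly$ operations. The roots of $\Delta$ have modulus at least $\rho_0$, so approximating them within $\rho_0/(100K)$ is enough to select the ray. This takes $\poly$ operations \cite{Pan}, as does evaluating (\ref{init}) and $\pi$ to $\poly$ bits.

The Taylor coefficients $\mathsf C_s$ and $\Phi_s$ at $\beta_{j-1}$ satisfy
\[
(s+1)\Phi_{s+1}=\sum_{i\le s}\mathsf C_i\Phi_{s-i}.
\]
There is a positive integer $\nu$ of size $\poly$ such that each $\nu^{i+1}\mathsf C_i$ has Gaussian integer entries of size $(i+1)\poly$. By induction, $s!\,\nu^s\Phi_s$ has Gaussian integer entries. For $s\le R$ they have size $\poly$, by Cauchy's estimate. All $\hat\Phi_j$ and $\hat y_j$ can thus be computed exactly in $\poly$ operations.
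\end{proof}

Next we pass from rational integrands to posterior distributions.

\begin{theorem}\label{polypot}
Let $U$ be a polynomial with rational coefficients, of size at most $b$ and degree at most $q\ge2$ in each variable. Let $0<\eps<1/2$. Then $\log Z_U$ can be computed deterministically within $\eps$ in
\begin{equation}\label{cost}
(dq)^{O(d)}\,\big(b+\log(1/\eps)\big)^{O(1)}
\end{equation}
bit operations. There is also a density $\hat\pi$ with $|\log(\hat\pi/\pi_U)|\le\eps$ on all of $\Theta$ that can be evaluated at cost (\ref{cost}) and sampled at expected cost (\ref{cost}).
\end{theorem}

\begin{proof}
Deciding whether $U\le c$ somewhere on $\Theta$ is an existential problem over the reals. It takes $(dq)^{O(d)}$ times a polynomial in the sizes of $U$ and $c$ \cite{Renegar}. By bisection on $c$, we may shift $U$ so that $0\le\min_\Theta U\le1$.

Let $L\ge1$ be a Lipschitz constant of $U$ for the maximum norm, read off from its coefficients. Then $Z_U\ge e^{-2}L^{-d}$. It is thus enough to compute $Z_U$ with absolute error $O(p2^{-p})$, for a suitable $p=O(d\log L+\log(1/\eps))$.

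Let $\gamma$ be the positively oriented boundary of $\{\mathrm{Re}\,z\ge-1,\ |\mathrm{Im}\,z|\le1\}$. By Cauchy's formula,
\[
Z_U=\frac1{2\pi\ii}\int_\gamma e^{-z}f(z)\,dz,\qquad
f(z)=\int_\Theta\frac{d\theta}{z-U}=\int_\Theta\frac{\bar z-U}{|z-U|^2}\,d\theta .
\]
The part of $\gamma$ with $\mathrm{Re}\,z>p$ contributes at most $e^{-p}$. Cut the rest into $O(p)$ segments of length $1/100$. Within distance $1/2$ of $\gamma$, the function $e^{-z}f(z)$ is holomorphic and bounded by $9$. Interpolation at $p$ equally spaced nodes of a segment therefore has error $O(2^{-p})$. The corresponding quadrature weights have size $p^{O(1)}$.

At each node, $|z-U|^2\ge1$ on $\Theta$. So the real and imaginary parts of $f(z)$ are integrals (\ref{I}) of degree at most $2q$. Theorem~\ref{rational} computes them to $p^{O(1)}$ bits, which proves the first assertion. An affine change of variables extends it to dyadic boxes.

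Now apply the construction of Section~\ref{proposal} with $T=d\lceil\log_2(2L/\eps)\rceil$ bisections. Then $U$ oscillates by at most $\eps/2$ on each final box. At every step, compute the logarithms of both integrals within $c\eps/T$, where $c$ is a small absolute constant.

Give the half with the smaller estimate its estimated probability, rounded to a binary floating-point number with relative error $c\eps/T$. Give the other half the complementary probability. The true probability of the first half is at most $2/3$, so both values are within a factor $e^{\pm\eps/(2T)}$ of the true ones. Multiplying along a branch gives $|\log(\hat\pi/\pi_U)|\le\eps$.

A probability $a2^{-h}$, with $a\in[1/2,1]$, is realized exactly by requiring $h$ consecutive heads and then flipping a coin of bias $a$. Stopping at the first tail keeps the expected cost small even for huge $h$. The remaining binary digits of the output are independent fair bits.
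\end{proof}

Our main result follows by interpolating the potential.

\begin{theorem}\label{main}
Let $V\in\mathcal A_r(n)$ with $n$ and $r$ known, let $0<\eps<1/2$, and put
\[
\mathcal L=\log(n/\eps)+d\log(2d).
\]
There is a constant $C_r$, depending only on $r$, for which the following holds. From at most $(C_r\mathcal L)^d$ values of $V$, taken at predetermined points to $C_r\mathcal L$ bits, one obtains a number $\hat Z$ and a density $\hat\pi$ with
\begin{equation}\label{uniform}
\Big|\log\frac{\hat Z}{Z_V}\Big|\le\eps,\qquad
\sup_{\theta\in\Theta}\Big|\log\frac{\hat\pi(\theta)}{\pi_V(\theta)}\Big|\le\eps .
\end{equation}
Computing $\log\hat Z$ or evaluating $\hat\pi$ takes $(C_r\mathcal L)^{O(d)}$ bit operations. The same bound holds in expectation for drawing from $\hat\pi$.
\end{theorem}

\begin{proof}
In one variable, interpolation at $q+1$ Chebyshev points has error at most $4n(1+r)^{-q}/r$ and Lebesgue constant at most $1+\log(q+1)$ \cite[Theorems 8.2 and 15.2]{Trefethen}. Interpolating one coordinate at a time, the tensor interpolant has error at most
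\[
d\,\big(1+\log(q+1)\big)^{d-1}\,\frac{4n}{r}\,(1+r)^{-q}.
\]
This is below $\eps/8$ for some $q\le C_r\mathcal L$.

The partial derivatives of $V$ on $\Theta$ are at most $n/r$. Rounding the nodes and values to $C_r\mathcal L$ bits, and the coefficients to $C_rd\mathcal L$ bits, therefore adds at most $\eps/8$ when $C_r$ is large enough. We obtain a rational polynomial $U$ of size $O(C_rd\mathcal L)$ with $|U-V|\le\eps/4$ on $\Theta$. Hence $|\log(Z_U/Z_V)|\le\eps/4$ and $|\log(\pi_U/\pi_V)|\le\eps/2$. Apply Theorem~\ref{polypot} with accuracy $\eps/2$.
\end{proof}

In the next statement, acceptance tests are taken to be exact, as is usual for Metropolis--Hastings algorithms.

\begin{corollary}\label{ergodic}
In the setting of Theorem~\ref{main}, let $\mathcal K$ be the independent Metropolis--Hastings kernel with proposal $\hat\pi$ and target $\pi_V$. For every $\theta\in\Theta$ and $j\ge1$,
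\[
\|\mathcal K^j(\cdot|\theta)-\pi_V\|_{\mathrm{TV}}\le\eps^j ,
\]
and the next $j$ states are jointly within $j\eps$ of independent posterior samples. Exactly independent posterior samples can also be generated. On average, each uses at most $e^{4\eps}$ draws from $\hat\pi$ and at most $4\eps e^{4\eps}$ further evaluations of $V$.
\end{corollary}

\begin{proof}
As in \cite{MT,BZ}, the bound (\ref{uniform}) gives
\[
\mathcal K(d\xi|\theta)\ge\min\Big\{\frac{\hat\pi(\xi)}{\pi_V(\xi)},\frac{\hat\pi(\theta)}{\pi_V(\theta)}\Big\}\,\pi_V(d\xi)\ge(1-\eps)\,\pi_V(d\xi).
\]
Each step can thus be realized as a fresh posterior sample with probability $1-\eps$. This proves the first two claims.

For the last, accept $\xi\sim\hat\pi$ with probability $e^{-2\eps-V(\xi)}/(\hat Z\hat\pi(\xi))$, which lies in $[e^{-4\eps},1]$. The value $V(\xi)$ is needed only when the uniform variable in this test exceeds $e^{-4\eps}$.
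\end{proof}

\begin{remark}
For fixed $d$ and $r$, a budget of $N$ evaluations gives $\eps=O(ne^{-cN^{1/d}})$ with $c>0$. Asymptotic independence therefore sets in when $N$ is of order $\log^dn$.
\end{remark}

The absolute exponent in (\ref{cost}) also has a consequence for finite smoothness. Holzm\"uller and Bach \cite{HB} ask whether rates like the optimization rate $N^{-s/d}$ can be reached for sampling and evidence computation in time polynomial in $N$, with an exponent independent of $s$ and $d$. That rate can be reached in nearly linear time.

\begin{corollary}
Fix $s,d\ge1$. Suppose that $V\in C^s(\Theta)$ and its derivatives up to order $s$ are bounded by a known $n\ge2$. From $N\ge N_0$ evaluations one obtains (\ref{uniform}) with $\eps=C_1nN^{-s/d}$, using $C_1N\log^{O(1)}(nN)$ bit operations. Each draw from $\hat\pi$ then has expected cost $C_1\log^{O(1)}(nN)$. Here $N_0$ and $C_1$ depend only on $s$ and $d$.
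\end{corollary}

\begin{proof}
Cut $\Theta$ into equal dyadic cubes, with their number of order $N$. On each, interpolate $V$ by a rational polynomial of fixed degree and size $O(\log(nN))$, with error $O(nN^{-s/d})$. Apply Theorem~\ref{polypot} on each cube with accuracy $N^{-s/d}/4$. Add the integrals in floating-point arithmetic along a binary tree whose leaves are the cubes. To draw a sample, descend this tree and continue inside the selected cube as before.
\end{proof}

We end the section by showing that the number of evaluations in Theorem~\ref{main} is nearly optimal. The argument follows the lower bounds for adaptive sensing in \cite{ACD}.

\begin{theorem}\label{lower}
Fix $d$ and $r$. Suppose that a randomized algorithm makes at most $N$ adaptive exact evaluations of $V$, and that its output is within total variation distance $1/2$ of $\pi_V$ for every $V\in\mathcal A_r(n)$. Then, for all large $n$,
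\[
N\ge c\,\frac{\log^dn}{\log\log n},\qquad c=c(d,r)>0 .
\]
\end{theorem}

\begin{proof}
Constants in this proof depend on $d$ and $r$. Put $q=\lfloor c_0\log n\rfloor$ and $D=q^d$. Let $\ell_1,\dots,\ell_D$ be the tensor Lagrange polynomials for the zeros of the $q$th Chebyshev polynomial, rescaled to $[0,1]$. By discrete orthogonality, the squares of the one-dimensional Lagrange polynomials sum to at most $2$. Hence $\sum_i\ell_i^2\le2^d$ on $\Theta$, and each point lies in at most $2^{d+2}$ of the sets $E_i=\{\ell_i\ge1/2\}$.

Let $\xi_1,\dots,\xi_D$ be independent standard Gaussians, and put $g=\sum_i\xi_i\ell_i$. By Markov's inequality for polynomials, $\max_\Theta|g|$ is at most twice the maximum over a grid of $O(q^{2d})$ points. So for $h=C\sqrt{\log q}$, the event $\max_\Theta|g|\le h/8$ has probability at least $0.99$. Define
\[
V_0=-\sqrt n\,g,\qquad V_i=-\sqrt n\,(g+h\ell_i).
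\]

On that event, Bernstein's growth bound for polynomials gives $|V_i|\le C\sqrt n\,h\,C^q$ on the complex neighborhood. Thus $V_i\in\mathcal A_r(n)$ if $c_0$ is small. Also, $\min V_i\le-7h\sqrt n/8$, while $V_i\ge-5h\sqrt n/8$ outside $E_i$. Since $V_i$ is $O(n)$-Lipschitz,
\[
\pi_{V_i}(\Theta\setminus E_i)\le Cn^de^{-h\sqrt n/4}.
\]
Let $\mathbb P_i$ be the law of the algorithm's random seed and answers on the random input $V_i$, with the run cut off after $N$ evaluations. For large $n$, its output lies in $E_i$ with $\mathbb P_i$-probability at least $0.45$. Under $\mathbb P_0$, this probability averaged over $i$ is at most $2^{d+2}/D$.

Each evaluation reveals a linear functional of the coefficient vector. By Gram--Schmidt, we may take these to be inner products with adaptively chosen orthonormal vectors $v_1,v_2,\dots$, at most $N$ in number. The chain rule for relative entropy gives
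\[
\sum_{i=1}^D\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac{h^2}2\,\mathbb E_0\sum_j\sum_{i=1}^Dv_{j,i}^2\le\frac{h^2N}2 .
\]
Pinsker's and Jensen's inequalities now give $0.45-2^{d+2}/D\le\sqrt{h^2N/(4D)}$. Hence $N\ge cq^d/\log q$.
\end{proof}

\section{Illustrative Examples}\label{examples}

\subsection{A curved valley in 2D}\label{valley}

Let $V=n(\theta_2-\theta_1^2)^2$, with $n$ a large integer. Theorem~\ref{polypot} gives a proposal with acceptance rate at least $0.99$, at cost $\log^{O(1)}n$ per draw. We compare this with kernel proposals.

Let $g$ be any mixture of $N$ Gaussian densities, with arbitrary weights and covariances. Suppose that the continuous part of the proposal is at most $g$, as it is for AIMS with Gaussian kernels. For any set $E$, the stationary acceptance rate satisfies
\[
\bar{\mathcal A}\le\iint\min\{\pi_V(\theta)g(\xi),\,\pi_V(\xi)g(\theta)\}\,d\theta\,d\xi\le g(E)+\pi_V(E^c).
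\]
Put $\delta=\sqrt{(\log n)/n}$ and $\sigma=N^{-1/2}n^{-1/8}$. Call a component narrow if $\theta_1$ has standard deviation below $\sigma$ under it. Let $E$ be the valley $|\theta_2-\theta_1^2|\le\delta$, with a vertical strip of half-width $\sigma\sqrt{2\log n}$ removed around the mean of each narrow component.

The posterior density of $\theta_1$ is bounded, so $\pi_V(E^c)=O(1/n+N\sigma\sqrt{\log n})$. A narrow component gives $E$ mass at most $2/n$. Under any other component, write $\theta_2=c\theta_1+\zeta$ with $\zeta$ independent of $\theta_1$. Given $\zeta$, the valley confines $\theta_1$ to a set of length $O(\sqrt\delta)$, so it has mass $O(\sqrt\delta/\sigma)$. Altogether,
\[
\bar{\mathcal A}=O\big(\sqrt{N\log n}\;n^{-1/8}\big).
\]
A fixed acceptance rate therefore requires $N=\Omega(n^{1/4}/\log n)$ kernels.

\subsection{Bayesian updating of a neural network}

The third example of \cite{BZ} fits the network
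\[
\hat f(x,\theta)=\sum_{j}a_j\tanh(b_jx+c_j)
\]
to data $(x_i,y_i)$, with Gaussian errors of unknown log-precision and a Gaussian prior. Fix the number of hidden units, restrict the prior to a fixed box, and suppose that the inputs lie in a fixed interval.

The function $\tanh$ is holomorphic and bounded on $|\mathrm{Im}\,z|\le\pi/4$. After the box is rescaled, the potential therefore lies in $\mathcal A_r(n)$ with $n=C\sum_i(1+y_i^2)$, where $r$ and $C$ do not depend on the data. Theorem~\ref{main} and Corollary~\ref{ergodic} give exact posterior samples after $O(\log^dn)$ passes over the data, at polylogarithmic expected cost per proposal. This holds for every such data set, including those for which the network is misspecified or has redundant units.

\section{Concluding Remarks}\label{end}

For analytic potentials on a box of fixed dimension, a global proposal that makes the Metropolis--Hastings chain nearly independent can be built and sampled at a cost polylogarithmic in $n$. The number of evaluations is optimal up to a factor $\log\log n$. The running time is optimal up to a constant factor in the exponent. Multimodality and unidentifiability do not enter either bound.

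These are complexity results. The scheme has not been implemented, its constants are large, and it requires high-precision arithmetic. It remains open whether a population method with simple random moves can reach polylogarithmic cost on the same class.

\end{document}
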